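# The trimmed Hill outlier statistic: all limit laws, and calibration in every max-domain of attraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhattacharya and Beirlant test for outliers with a ratio $T_{k_0,k}$ of trimmed Hill statistics. They derive its marginal limit under a second order condition and growth restrictions on $k$ and $k_0$. We give a joint representation under the domain of attraction condition alone, and a necessary and sufficient condition for the exponential limit. Under the second order condition we find the exact ranges of $k$ and $k_0$, and all limit laws beyond the range of $k_0$. In the intermediate regime the worst-case tail is $(1-e^{-c})/c$ instead of $e^{-c}$. We also correct the limit for a negative extreme value index. Finally, we construct a sequential test, with estimated index, whose asymptotic level is exact throughout every max-domain of attraction.

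## 1 Introduction

A gap between large observations points to outliers only if it is too wide for the tail that produced the remaining data. The boxplot of Tukey (1977) takes no account of that tail. Bhattacharya and Beirlant (2019), cited below as BB, therefore let a sequence of extreme value tests decide where the whiskers end. The reliability of their tail-adjusted boxplot depends on the null distribution of these tests.

Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics of an i.i.d. sample from $F$. Write $F\in\mathcal D_\xi$ if $F$ has a positive, possibly infinite, right endpoint and lies in the max-domain of attraction of $\exp(-(1+\xi y)^{-1/\xi})$, $\xi\in\mathbb R$. The weighted log-spacings and the trimmed Hill statistic are
$$V_j=j\log\frac{X_{n-j+1,n}}{X_{n-j,n}},\qquad H_{k_0,k}=\frac1{k-k_0}\sum_{i=k_0+1}^kV_i .$$
The test statistic is $T_{k_0,k}=(k-k_0-1)H_{k_0+1,k}/((k-k_0)H_{k_0,k})$. Putting $j=k_0+1$ and $\gamma=\max(-\xi,0)$, and reading $0/0$ as $0$, we work with
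$$1-T_{j-1,k}=\frac{V_j}{\sum_{i=j}^kV_i},\qquad R_{j,k}=(1-T_{j-1,k})\sum_{i=j}^k(i/j)^\gamma .\tag{1.1}$$

The statistic is due to Bhattacharya, Kallitsis and Stoev (2019), who treat $\xi>0$. With $Q$ the second order rate function, their Theorem 3.10 gives the level of the sequential test when $k^2Q(n/k)=O(1)$. BB extend the statistic to $\xi\in\mathbb R$. Their main result, Theorem 2.2 with its corollaries, assumes that $\sqrt kQ(n/k)$ converges. It yields a limit law for a single $k_0=o(k^{(1/2-\rho-\delta)/(1-\rho-\delta)})$, where $\rho$ is the second order parameter and $\xi$ is known. A journal version with multivariate applications is Bhattacharya, Kamper and Beirlant (2023). We have not had access to its full text, and all comparisons below refer to the 2019 paper.

Exponential representations of log-spacings for $\xi>0$ are given by Beirlant et al. (2002), and Bardet and Dimby (2017) base another outlier detector on ratios of consecutive order statistics. The joint limit of a fixed number of top spacings is classical (Weissman, 1978). At intermediate ranks, Nagaraja, Bharath and Zhang (2015) obtain exponential limits under von Mises conditions, which require a density.

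This paper replaces sufficient conditions by exact ones and describes what happens when they fail.

- The statistics $T_{k_0,k}$ are represented jointly for every $F\in\mathcal D_\xi$ and every intermediate $k$ (Theorem 2.1). The error terms of BB follow as a special case of Theorem 2.2.
- For $k_0\to\infty$, the exponential limit is characterized by a necessary and sufficient condition on $F$ (Theorem 2.4).
- Over a second order class there are exactly three regimes for $k_0$, and we find all limit laws in each (Theorem 2.5).
- A one-sided sequential test with estimated $\xi$ has exact asymptotic level for all $F\in\mathcal D_\xi$, $\xi\in\mathbb R$, while scanning any $o(n)$ ranks, if and only if its levels decay at least geometrically. The two-sided test has a shorter range, which we determine (Theorem 2.6).

The uniform distribution shows that these questions matter in practice. For it, BB report type 1 errors between 0.44 and 0.544 at nominal level 0.05, even with $\xi$ known. We show that their limit for $\xi<0$ and fixed $k_0$ lacks a random factor, and that for uniform data this makes their transformation undefined with limiting probability 0.496.

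Section 2 states the results, and Section 3 works out an example for each sign of $\xi$. All proofs are in the Appendix.

## 2 Testing for outliers under first and second order conditions

### 2.1 On the joint distribution of the statistics $T_{k_0,k}$

In Sections 2.1 and 2.2 we let $k\to\infty$, $k/n\to0$ and $1\le j\le k/2$. Put $U(t)=F^{\leftarrow}(1-1/t)$. For $F\in\mathcal D_\xi$ there is a positive function $q$, regularly varying with index $-\gamma$ and tending to $\max(\xi,0)$, such that
$$\frac{\log U(te^y)-\log U(t)}{q(t)}\to\phi(y):=\int_0^ye^{-\gamma u}\,du,\qquad t\to\infty .\tag{2.1}$$
The second order condition used by BB is
$$\frac1{Q(t)}\left(\frac{\log U(te^y)-\log U(t)}{q(t)}-\phi(y)\right)\to\Phi(y):=\int_0^ye^{-\gamma u}\int_0^ue^{\rho v}\,dv\,du,\tag{2.2}$$
where $Q\to0$ is ultimately of one sign and $\rho\le0$. Both limits hold locally uniformly in $y\in\mathbb R$, and $|Q|$ is regularly varying with index $\rho$. See de Haan and Stadtmüller (1996) and de Haan and Ferreira (2006, Sections 2.3, 3.5 and B.3). We write $\mathcal F(\xi,Q)$ for the class of $F\in\mathcal D_\xi$ satisfying (2.2) with a given $Q$, and always assume it nonempty.

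Following an idea that goes back to Balkema and de Haan (1972), we compare $U$ with a smooth function. Given a $C^2$ function $g_0$ with $g_0'>0$ near infinity, set
$$q(t)=g_0'(\log t),\quad \ell(t)=t^\gamma q(t),\quad \varepsilon(t)=\frac{t\ell'(t)}{\ell(t)},\quad \omega(t)=\frac{|\log U(t)-g_0(\log t)|}{q(t)} .$$
Call $g_0$ a *smooth version* if $\varepsilon\to0$ and $\omega\to0$. Then $\ell$ is slowly varying and this $q$ satisfies (2.1). By Lemma A.1, every $F\in\mathcal D_\xi$ has a smooth version, and under (2.2) there is one with
$$\varepsilon\sim Q,\qquad \omega=o(|Q|).\tag{2.3}$$
We fix a smooth version, and take it to satisfy (2.3) whenever (2.2) is assumed.

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process. We realize the sample as $X_{n-i+1,n}=U(Y_i)$ with $Y_i=\Gamma_{n+1}/\Gamma_i$, and put
$$Z_j=j\log\frac{\Gamma_{j+1}}{\Gamma_j},\qquad W_j=j^{1-\gamma}\int_{\Gamma_j}^{\Gamma_{j+1}}x^{\gamma-1}dx=\Big(\frac{\Gamma_{j+1}}j\Big)^{\gamma}j\,\phi(Z_j/j).\tag{2.4}$$
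By Rényi's representation the $Z_j$ are independent standard exponentials. Since $(\Gamma_j/j)^\gamma\le W_j/Z_j\le(\Gamma_{j+1}/j)^\gamma$, we have $W_j/Z_j\to1$ a.s., and $W_j=Z_j$ if $\xi\ge0$. Below, $Z$ is a standard exponential variable.

**Theorem 2.1.** *Let $F\in\mathcal D_\xi$, let $m\to\infty$ with $m\le k/2$, and put $\Omega_n=\sup_{0<x\le2m}x\,\omega(n/x)$. Then, uniformly in $1\le j\le m$,*
$$R_{j,k}=\frac{\ell(n/j)}{\ell(n/k)}\,\big(W_j+O_{\mathbb P}(\Omega_n)\big)\big(1+o_{\mathbb P}(1)\big).$$
*If $m\Omega_n\to0$, the term $O_{\mathbb P}(\Omega_n)$ can be omitted.*

For $\xi>0$ the first factor tends to 1. If $\log U(e^s)$ is itself a smooth version, then $\Omega_n=0$. For every $F\in\mathcal D_\xi$ we have $m\Omega_n\to0$ if $m$ grows slowly enough.

**Theorem 2.2.** *Assume (2.2) and put $I_{j,k}=\int_{n/k}^{n/j}Q(t)\,dt/t$. Then $\Omega_n=o(m|Q(n/m)|)$, and for every sequence $j\le k/2$,*
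$$1-T_{j-1,k}=\frac{j^\gamma W_j}{\sum_{i=j}^ki^\gamma W_i}\;e^{(1+o(1))I_{j,k}}\Big\{1+O_{\mathbb P}\big(|Q(n/k)|+|Q(n/j)|\big)+o_{\mathbb P}\big(j|Q(n/j)|\big)\Big\}.$$

**Corollary 2.3.** *Assume (2.2).*

1. *Let $jQ(n/j)=O(1)$. Then $R_{j,k}\to_dW_j$ for fixed $j$, respectively $R_{j,k}\to_dZ$ for $j\to\infty$, if and only if $I_{j,k}\to0$. If $\rho<0$ or $\xi>0$, this holds for every intermediate $k$.*
2. *If $mQ(n/m)=O(1)$ and $I_{1,k}\to0$, then $\max_{j\le m}|R_{j,k}-W_j|/(1+W_j)\to_{\mathbb P}0$.*

**Remark 2.1.** Suppose $\sqrt kQ(n/k)=O(1)$. Potter's bounds give $j|Q(n/j)|=O(k^{\rho+\delta-1/2}j^{1-\rho-\delta})$. They also give $I_{j,k}=O(k^{-1/2})$ if $\rho<0$, and $I_{j,k}=O(k^{-1/2}(k/j)^\delta)$ if $\rho=0$. Thus Theorem 2.2 contains the error terms of BB.

**Remark 2.2.** For $\xi<0$, fixed $j$ and $I_{j,k}\to0$, Corollary 2.3 reads
$$(k/j)^{1+\gamma}(1-T_{j-1,k})\to_d(1+\gamma)(\Gamma_{j+1}/j)^\gamma\,\phi(Z_j/j).$$
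This limit is unbounded, whereas the one in Corollary 2.4(3) of BB is bounded. The factor $(\Gamma_{j+1}/j)^\gamma$ is lost in their proof where $Y_{j+1}/Y_{k+1}$ is replaced by $k/j$, which requires $j\to\infty$.

**Remark 2.3.** Replacing $\gamma$ by $\hat\gamma$ in (1.1) changes $R_{j,k}$ by a factor between $k^{-|\hat\gamma-\gamma|}$ and $k^{|\hat\gamma-\gamma|}$. All limit laws of $R_{j,k}$ therefore persist if $(\hat\gamma-\gamma)\log k\to_{\mathbb P}0$.

### 2.2 On the possible limit laws

Let $M$ denote a locally finite stationary random measure on $\mathbb R$, independent of $Z$. Its intensity is $\mathbb EM(0,1]\in[0,\infty]$. Put $b_n=(j/k)^\gamma q(n/k)$.

**Theorem 2.4.** *Let $F\in\mathcal D_\xi$ and $j\to\infty$. Every subsequential limit law of $R_{j,k}$ is the law of $M(0,Z]$ for some $M$. Moreover, $R_{j,k}\to_dZ$ if and only if, for every $z>0$,*
$$\frac j{b_n}\log\frac{U\big(\frac nj\,e^{u/\sqrt j+z/j}\big)}{U\big(\frac nj\,e^{u/\sqrt j}\big)}\to z\quad\text{in Lebesgue measure on bounded $u$-intervals.}\tag{2.5}$$

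**Theorem 2.5.** *Let $j\to\infty$ and $I_{j,k}\to0$. Let $\mathcal L$ be the set of subsequential limit laws of $R_{j,k}$ as $F$ ranges over $\mathcal F(\xi,Q)$. For $c>0$ put*
$$p(c)=\sup_{F\in\mathcal F(\xi,Q)}\ \limsup_{n\to\infty}\mathbb P(R_{j,k}\ge c).$$

1. *If $jQ(n/j)$ is bounded, then $\mathcal L$ consists of the standard exponential law, and $p(c)=e^{-c}$.*
2. *If $jQ(n/j)$ is unbounded and $\sqrt jQ(n/j)$ is bounded, then $\mathcal L$ consists exactly of the laws of $M(0,Z]$ with $M$ of intensity at most 1, and*
$$p(c)=\frac{1-e^{-c}}c .$$
3. *If $\sqrt jQ(n/j)$ is unbounded, then $\mathcal L$ consists of the laws of $M(0,Z]$ for all $M$, and $p(c)=1$.*

So the range $jQ(n/j)=O(1)$ in Corollary 2.3 cannot be enlarged, whatever $\xi$ and $Q$ are. If $\sqrt kQ(n/k)=O(1)$, as in BB, Potter's bounds show that only cases 1 and 2 occur. Then $(1-e^{-R_{j,k}})/R_{j,k}$ is an asymptotically valid one-sided p-value for every sequence $j\to\infty$ with $j\le k/2$. In case 2 the exponential 5% critical value $\log20$ has worst-case size $0.95/\log 20\approx0.317$.

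### 2.3 Algorithm for selecting the number of outliers

The factor $\ell(n/j)/\ell(n/k)$ disappears if each spacing is compared only with spacings of comparable rank. We therefore use windows that do not grow with $n$, as in the fixed-$k$ inference of Müller and Wang (2017). The remaining problem is to control a growing number of ranks, at most of which the exponential approximation may fail.

Fix an integer $\kappa\ge2$ and weights $0<w_1\le w_2\le\cdots$ with $\sum1/w_j<\infty$. Rank $j$ is tested at a level proportional to $1/w_j$, so the levels of BB correspond to $w_j\asymp1.2^{\,j}$. With $k_j=\max(\kappa,2j)$, define the statistics and their reference variables by
$$A_j=1-T_{j-1,k_j},\qquad A_j^\vartheta=\frac{j\int_{\Gamma_j}^{\Gamma_{j+1}}x^{\vartheta-1}dx}{\sum_{i=j}^{k_j}i\int_{\Gamma_i}^{\Gamma_{i+1}}x^{\vartheta-1}dx},\quad\vartheta\ge0 .$$
Let $F_{j,\vartheta}$ be the distribution function of $A_j^\vartheta$. The *one-sided* test, which looks for wide gaps, uses $\pi_{j,\vartheta}=1-F_{j,\vartheta}$. The *two-sided* test uses $\pi_{j,\vartheta}=2\min(F_{j,\vartheta},1-F_{j,\vartheta})$. In either case let $\Lambda_\vartheta$ be the distribution function of $\inf_{j\ge1}w_j\pi_{j,\vartheta}(A_j^\vartheta)$. These functions depend on neither $F$ nor $n$, and can be tabulated by simulation.

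**Algorithm 1.**

1. Input a level $\alpha\in(0,1)$, a bound $m$ on the number of outliers, and $k^*\ge m$.
2. Compute $\hat\xi=\log_2\dfrac{X_{n-k^*,n}-X_{n-2k^*,n}}{X_{n-2k^*,n}-X_{n-4k^*,n}}$ and $\hat\gamma=\max(-\hat\xi,0)$.
3. Return $\hat k_0=\max\{j\le m:\Lambda_{\hat\gamma}(w_j\pi_{j,\hat\gamma}(A_j))\le\alpha\}$, with $\max\emptyset=0$.

The upper whisker of the tail-adjusted boxplot then ends at $X_{n-\hat k_0,n}$. We let $m\to\infty$ and $k^*/n\to0$. The estimator $\hat\xi$ is that of Pickands (1975), and is consistent for every $F\in\mathcal D_\xi$ (de Haan and Ferreira, 2006, Theorem 3.3.1). Say that the algorithm is *calibrated at $F$* if $\mathbb P(\hat k_0>0)\to\alpha$ for samples from $F$.

**Theorem 2.6.**

1. *The one-sided algorithm is calibrated at every $F\in\mathcal D_\xi$, for all $\xi\in\mathbb R$, if and only if*
$$\liminf_{j\to\infty}j^{-1}\log w_j>0.\tag{2.6}$$
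2. *Assume (2.6). The two-sided algorithm is calibrated at $F\in\mathcal D_\xi$ if $m\Omega_n\to0$. It is calibrated at every $F\in\mathcal F(\xi,Q)$ if and only if $m^2Q(n/m)=O(1)$.*
3. *Suppose the algorithm is calibrated at $F$, and the top $k_0\le m$ observations are replaced by arbitrary values not below $X_{n-k_0,n}$. Then $\limsup\mathbb P(\hat k_0>k_0)\le\alpha$. If $k_0\ge 1$ is fixed and the replacement multiplies $V_{k_0}$ by $L_n\to\infty$, then $\liminf\mathbb P(\hat k_0=k_0)\ge1-\alpha$.*

Geometric levels were chosen on empirical grounds by Bhattacharya, Kallitsis and Stoev (2019) and by BB. Part 1 shows that, for this algorithm, no slower decay protects against every $F\in\mathcal D_\xi$.

## 3 Examples

### 3.1 Case $\xi>0$

Let $|Q(t)|\asymp1/t$. The result of BB needs $k=O(n^{2/3})$ and $k_0=O(k^{3/4-\delta})$. Corollary 2.3 allows $k_0=O(n^{1/2})$ and every intermediate $k\ge2(k_0+1)$. Beyond that range, and up to $k_0=O(n^{2/3})$, the worst-case tail is $(1-e^{-c})/c$. The two-sided algorithm is calibrated on the whole class exactly when $m=O(n^{1/3})$, and the one-sided algorithm for every $m=o(n)$.

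### 3.2 Case $\xi=0$

For the standard exponential distribution, $\ell(t)=1/\log t$ and $Q(t)=-1/\log t$. BB require $k=O(\log^2n)$. For fixed $j$, the exact condition for $R_{j,k}\to_dZ$ is $\log k=o(\log n)$. If $k\sim n^\beta$ with $0<\beta<1$, Theorem 2.1 gives the limit $(1-\beta)Z$.

### 3.3 Case $\xi<0$

For the uniform distribution on $(0,1)$ we have $\gamma=1$, $\ell(t)=t/(t-1)$ and $\omega=0$. The $W_j=\Gamma_{j+1}-\Gamma_j$ are independent standard exponentials.

To obtain an exponential variable, BB apply the transformation $-j\log\{1-\frac12(k/j)^2(1-T_{j-1,k})\}$. By Theorem 2.1, the argument of the logarithm is $1-(1+o_{\mathbb P}(1))W_j/j$, uniformly in $j\le m=o(k)$. The probability that it is negative for some $1\le j\le m$ therefore tends to
$$1-\prod_{j\ge1}(1-e^{-j})\approx0.496 .$$
This is consistent with the type 1 errors 0.544, 0.498 and 0.44 in their Table 3.

## 4 Conclusion

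The exponential approximation for $T_{k_0,k}$ depends on two separate features of the tail. The drift of the scale function limits $k$, and the roughness of the quantile function limits $k_0$. We have determined both limits under the second order condition, together with all the laws that roughness can produce. With local windows and geometric levels, neither feature affects the asymptotic level of the one-sided sequential test. The finite sample choice of $\kappa$ and $k^*$ is not studied here.

## Appendix

### A.1 Proofs of the theorems

Write $g(s)=\log U(e^s)$. We use the uniform convergence theorem and Potter's bounds for regularly varying functions (de Haan and Ferreira, 2006, Theorem B.1.4 and Proposition B.1.9).

**Proof of Theorem 2.1.** By the strong law, the event $\{C_0^{-1}\le\Gamma_i/i\le C_0\text{ for all }i\}$ has probability arbitrarily close to 1 for large $C_0$. We argue on this event, and constants may depend on $C_0$. In particular $Y_i\asymp n/i$ uniformly in $i\le n$.

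*The numerator.* Put $d_i=(g-g_0)(\log Y_i)$, so that $|d_i|=\Gamma_{n+1}^{-\gamma}\Gamma_i^\gamma\ell(Y_i)\omega(Y_i)$. We have
$$g_0(\log Y_i)-g_0(\log Y_{i+1})=\int_{Y_{i+1}}^{Y_i}t^{-\gamma-1}\ell(t)\,dt.$$
The mean value theorem and the substitution $t=\Gamma_{n+1}/x$ give $t_i\in[Y_{i+1},Y_i]$ with
$$V_i=\Gamma_{n+1}^{-\gamma}\ell(t_i)\,i^\gamma W_i+i(d_i-d_{i+1}).\tag{A.1}$$
For any $m=o(n)$, the values $\ell(t_j)$, $\ell(Y_j)$ and $\ell(Y_{j+1})$ are asymptotic to $\ell(n/j)$ uniformly in $j\le m$. Hence
$$V_j=\Gamma_{n+1}^{-\gamma}\ell(t_j)\,j^\gamma(W_j+\Delta_j),\qquad|\Delta_j|\le Cj\{\omega(Y_j)+\omega(Y_{j+1})\}.\tag{A.2}$$
Since $m\to\infty$, we have $n/Y_{m+1}\le2m$ with probability tending to 1, and then $\max_{j\le m}|\Delta_j|\le C\Omega_n$. So, uniformly in $j\le m$,
$$V_j=q(n/j)\big(W_j+O_{\mathbb P}(\Omega_n)\big)(1+o_{\mathbb P}(1)).\tag{A.3}$$
Also $W_j\ge C_0^{-\gamma}Z_j$, and $m\min_{j\le m}Z_j$ is standard exponential. Thus $\max_{j\le m}|\Delta_j|/W_j=O_{\mathbb P}(m\Omega_n)$, and the term $O_{\mathbb P}(\Omega_n)$ can be dropped if $m\Omega_n\to0$.

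*The denominator.* Choose $c\in(0,1)$ with $Y_{k+1}\ge cn/k$, and set
$$\beta_n=\sup_{v\ge c}v^{-1/8}\{|\varepsilon(vn/k)|+\omega(vn/k)\}\to0 .$$
For $t=vn/k$ with $v\ge c$, integrating $\varepsilon$ gives $|\log(\ell(t)/\ell(n/k))|\le C\beta_nv^{1/8}$. Potter's bound gives $\ell(t)/\ell(n/k)\le Cv^{1/8}$. As $|x-1|\le|\log x|\max(1,x)$, it follows that
$$\Big|\frac{\ell(t)}{\ell(n/k)}-1\Big|+\frac{\ell(t)\omega(t)}{\ell(n/k)}\le C\beta_nv^{1/4}.$$
Put $c_n=\Gamma_{n+1}^{-\gamma}\ell(n/k)$. Then $|d_i|\le Cc_n\beta_nk^\gamma(k/i)^{1/4}$ for $i\le k+1$, and so
$$\Big|\sum_{i=j}^ki(d_i-d_{i+1})\Big|=\Big|jd_j+\sum_{i=j+1}^kd_i-kd_{k+1}\Big|\le Cc_n\beta_nk^{1+\gamma}.$$
Replacing $\ell(t_i)$ by $\ell(n/k)$ in (A.1) changes $\sum_{i=j}^kV_i$ by at most
$$Cc_n\beta_nk^\gamma\sum_{i\le k}(k/i)^{1/4}Z_i=c_n\beta_nO_{\mathbb P}(k^{1+\gamma}).$$
The strong law, $W_i/Z_i\to1$ and summation by parts give $\sum_{i\le k}i^\gamma(W_i-1)=o(k^{1+\gamma})$ a.s. Therefore, uniformly in $j\le k/2$,
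$$\sum_{i=j}^ki^\gamma W_i\sim\sum_{i=j}^ki^\gamma\asymp k^{1+\gamma},\qquad\sum_{i=j}^kV_i=c_n\big(1+O_{\mathbb P}(\beta_n)\big)\sum_{i=j}^ki^\gamma W_i .\tag{A.4}$$
In particular, with the same uniformity,
$$R_{j,k}=\frac{V_j}{b_n}(1+o_{\mathbb P}(1)).\tag{A.5}$$
Since $q(n/j)/b_n=\ell(n/j)/\ell(n/k)$, the theorem follows from (A.3) and (A.5). ∎

**Proof of Theorem 2.2 and Corollary 2.3.** For $x\le2m$, Potter's bound gives $x|Q(n/x)|\le C\sqrt{xm}\,|Q(n/m)|$. With (2.3) this yields $\Omega_n=o(m|Q(n/m)|)$. The same two facts give
$$\beta_n=O(|Q(n/k)|),\qquad\frac{\ell(t_j)}{\ell(n/j)}=1+O(|Q(n/j)|),\qquad\Delta_j=o(j|Q(n/j)|).$$
Because $Q$ has constant sign,
$$\log\frac{\ell(n/j)}{\ell(n/k)}=\int_{n/k}^{n/j}\varepsilon(t)\frac{dt}t=(1+o(1))I_{j,k}.$$
Divide (A.2) by the second relation in (A.4) and use $1/W_j=O_{\mathbb P}(1)$. This proves the theorem.

If $jQ(n/j)=O(1)$, we obtain $R_{j,k}=W_je^{(1+o(1))I_{j,k}}(1+o_{\mathbb P}(1))$, which gives the equivalence in part 1 of the corollary. If $\rho<0$, then $\int^\infty|Q(t)|\,dt/t<\infty$. If $\xi>0$, then $\ell\to\xi$. In both cases $I_{j,k}\to0$. Part 2 follows from Theorem 2.1, since $\Omega_n\to0$ and $|I_{j,k}|\le|I_{1,k}|$. ∎

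**Proof of Theorem 2.4.** Put $s_n=\log(n/j)$ and $N_n=\sqrt j(\log Y_{j+1}-s_n)$. Then $N_n$ is independent of $Z_j$, and $\log Y_j=\log Y_{j+1}+Z_j/j$. The variable $1/Y_{j+1}$ is Beta$(j+1,n-j)$. By Stirling's formula and Scheffé's lemma, $N_n$ converges in total variation to a standard normal variable $N$ (cf. Falk, 1989). We take $N$ independent of $Z$.

Let $\mu_n$ be the Stieltjes measure of $x\mapsto jg(s_n+x/j)/b_n$ on $(-j,\infty)$, extended by zero. With probability tending to 1,
$$V_j/b_n=\mu_n(\sqrt jN_n,\sqrt jN_n+Z_j].$$
Define the random measure $M_n=\mu_n(\sqrt jN+\cdot)$. By (A.5), $R_{j,k}$ and $M_n(0,Z]$ have the same limit laws along any subsequence, and one is tight if the other is.

Suppose $M_n(0,Z]$ converges in law along a subsequence. Since
$$e^{-z}\,\mathbb P(M_n(0,z]>x)\le\mathbb P(M_n(0,Z]>x),$$
each $M_n(0,z]$ is tight. For fixed $h$, the total variation distance between $\sqrt jN$ and $\sqrt jN+h$ tends to 0, and hence so does that between $M_n$ and $M_n(h+\cdot)$. Thus $M_n(B)$ is tight for every bounded $B$. This is the criterion for relative compactness in distribution in the vague topology (Kallenberg, 2002, Lemma 16.15).

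Along a further subsequence, $M_n\to_dM$, and the same shift estimate shows that $M$ is stationary. The set of fixed atoms of $M$ is countable and shift invariant, so it is empty. Therefore $M_n(0,z]\to_dM(0,z]$ for every $z>0$. Integrating over $z$ gives $M_n(0,Z]\to_dM(0,Z]$.

Condition (2.5) says exactly that $M_n(0,z]\to_{\mathbb P}z$ for each $z>0$. It implies $M_n(0,Z]\to_dZ$ by dominated convergence.

Conversely, suppose $R_{j,k}\to_dZ$, and let $M$ be any subsequential limit of $M_n$, with intensity $\lambda$. Then $1=\mathbb EM(0,Z]=\lambda$, so $\mathbb EM(0,z]=z$. Comparing second moments,
$$2=\mathbb EM(0,Z]^2=\int_0^\infty e^{-z}\big(z^2+\operatorname{Var}M(0,z]\big)dz=2+\int_0^\infty e^{-z}\operatorname{Var}M(0,z]\,dz .$$
Hence $M(0,z]=z$ a.s. for almost every $z$, and by monotonicity for every $z$. This holds for all subsequential limits, which proves (2.5). ∎

**Proof of Theorem 2.5.** Case 1 is Corollary 2.3. In cases 2 and 3, note that $I_{j,k}\to0$ gives $b_n\sim q(n/j)$.

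*Upper bounds in case 2.* By (2.3), for fixed $u<v$,
$$j^{-1/2}\mu_n(u\sqrt j,v\sqrt j\,]=v-u+o(1)+o(\sqrt j|Q(n/j)|)\to v-u .$$
So $j^{-1/2}\mu_n(\sqrt j\,\cdot)$ converges vaguely to Lebesgue measure. Let $\varphi$ be the standard normal density. By Fubini's theorem, for fixed $u_0,z>0$,
$$\mathbb E\big[M_n(0,z];|N|\le u_0\big]\le\frac z{\sqrt j}\int_{|x|\le(u_0+1)\sqrt j}\{\varphi(x/\sqrt j)+o(1)\}\,\mu_n(dx)\le z+o(1).$$
Hence $M_n(0,z]$ is tight for each $z$, and so is $R_{j,k}$. Any limit $M$ satisfies $\mathbb E\min(M(0,1],x)\le1+x\,\mathbb P(|N|>u_0)$. Letting $u_0\to\infty$ and then $x\to\infty$ shows that its intensity is at most 1. By Markov's inequality,
$$\mathbb P(M(0,Z]\ge c)\le\int_0^\infty e^{-z}\min(1,z/c)\,dz=\frac{1-e^{-c}}c .\tag{A.6}$$
The portmanteau theorem gives the same bound for $p(c)$.

*Every stated law occurs.* Given $M$, take periodic measures $\nu_r$ from Lemma A.2, with mean density 1 in case 2. Let $G_r$ be the distribution function of $\nu_r$ with $G_r(0)=0$. For a sample size $n=n_r$ to be chosen, put
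$$S_r=\{s:|s-s_n|\le r/\sqrt j\},\qquad\tau_r(s)=s_n+G_r(j(s-s_n))/j .$$
In case 2 the function $G_r(x)-x$ is bounded, so $\sup_{S_r}|\tau_r(s)-s|\le C_r/j$. In case 3 it grows at most linearly, and the supremum is at most $C_r/\sqrt j$. Here $C_r$ does not depend on $n$.

By the unboundedness assumption of the case in question, we can choose $n_r\uparrow\infty$ so that:

- the hypotheses of Lemma A.3 hold with $\sigma_r=s_{n_r}$;
- $r/\sqrt j\le1/r$;
- $\sqrt jN_n$, taken modulo the period of $\nu_r$, is within $1/r$ of the uniform law in total variation.

Let $F\in\mathcal F(\xi,Q)$ be the distribution supplied by Lemma A.3. Along $n_r$, both $\log Y_j$ and $\log Y_{j+1}$ lie in $S_r$ with probability tending to 1. On that event the mean value theorem for $g_0$ gives
$$V_j=q(n/j)(1+o(1))\,\nu_r(\sqrt jN_n,\sqrt jN_n+Z_j].$$
By (A.5) and Lemma A.2, $R_{j,k}\to_dM(0,Z]$ along $n_r$. Together with Theorem 2.4 this identifies $\mathcal L$ in both cases.

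*Lower bounds for $p(c)$.* In case 2, let $M$ put mass $c'>c$ at each point of a uniformly shifted lattice of span $c'$. It has intensity 1, and $\mathbb P(M(0,Z]>c)=(1-e^{-c'})/c'$. Apply the portmanteau theorem and let $c'\downarrow c$. In case 3, take $\lambda$ times Lebesgue measure and let $\lambda\to\infty$. ∎

**Proof of Theorem 2.6.**

*Step 1: continuity.* The variable $A_j^\vartheta$ is pathwise continuous in $\vartheta\ge0$. Its law is continuous, because given $(\Gamma_i)_{i>j}$ it is strictly decreasing in $\Gamma_j$. Hence $F_{j,\vartheta}(x)$ is jointly continuous in $(\vartheta,x)$. The variable $P_j^\vartheta=\pi_{j,\vartheta}(A_j^\vartheta)$ is thus uniform on $(0,1)$ and continuous in $\vartheta$. By Borel–Cantelli, $w_jP_j^\vartheta\to\infty$ a.s.

The distribution function of $\min_{j\le J}w_jP_j^\vartheta$ is Lipschitz with constant $\sum1/w_j$, and so is jointly continuous. At $x\ge0$ it differs from $\Lambda_\vartheta(x)$ by at most $x\sum_{j>J}1/w_j$. Therefore $\Lambda_\vartheta(x)$ is jointly continuous and $\Lambda_\vartheta(0)=0$.

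*Step 2: reduction.* By (A.2), $A_j\to_{\mathbb P}A_j^\gamma$ for fixed $j$, and so $\pi_{j,\hat\gamma}(A_j)\to_{\mathbb P}P_j^\gamma$. It suffices to prove
$$\lim_{J\to\infty}\limsup_{n\to\infty}\mathbb P\Big(\min_{J<j\le m}w_j\pi_{j,\hat\gamma}(A_j)\le w_1\Big)=0.\tag{A.7}$$
Indeed, the term with $j=1$ never exceeds $w_1$. So (A.7) implies that $\Theta_n=\min_{j\le m}w_j\pi_{j,\hat\gamma}(A_j)$ converges in probability to $\inf_jw_jP_j^\gamma$. Then $\Lambda_{\hat\gamma}(\Theta_n)$ is asymptotically uniform, and $\{\hat k_0>0\}=\{\Lambda_{\hat\gamma}(\Theta_n)\le\alpha\}$.

*Step 3: the reference laws.* Let $0\le\vartheta\le\gamma+1$, and let $j$ be large, so that $k_j=2j$. The event that both $\Gamma_j$ and $\Gamma_{2j+1}-\Gamma_{j+1}$ lie in $[j/2,2j]$ has probability at least $1/2$. It is independent of $E=\Gamma_{j+1}-\Gamma_j$. If it occurs and $E\le j$, then $\Gamma_j,\dots,\Gamma_{2j+1}\in[j/2,5j]$. In that case $E/(Cj)\le A_j^\vartheta\le CE/j$, with $C\ge1$ depending only on $\gamma$. Consequently, for $0\le x\le1$,
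$$1-F_{j,\vartheta}(x)\ge\tfrac12(e^{-Cjx}-e^{-j}),\qquad F_{j,\vartheta}(x)\ge\tfrac12(1-e^{-jx/C}).\tag{A.8}$$

*Step 4: sufficiency in parts 1 and 2.* Put $B_j=\log(X_{n-j+1,n}/X_{n-2j,n})=\sum_{i=j}^{2j}V_i/i$. For $j\ge\kappa/2$,
$$\frac{V_j}{2jB_j}\le A_j\le\frac{V_j}{jB_j}.\tag{A.9}$$
Local uniformity in (2.1) gives, uniformly in $j\le m$,
$$\frac{V_j}{jq(n/j)}=\int_{\Gamma_j/j}^{\Gamma_{j+1}/j}x^{\gamma-1}dx+o_{\mathbb P}(1),\qquad\frac{B_j}{q(n/j)}=\int_{\Gamma_j/j}^{\Gamma_{2j+1}/j}x^{\gamma-1}dx+o_{\mathbb P}(1).\tag{A.10}$$
As $j\to\infty$, these integrals tend a.s. to $0$ and to $\int_1^2x^{\gamma-1}dx$ respectively.

By (2.6), choose $a>1$ with $w_j\ge a^j$ for large $j$, and then $x_0>0$ with $Cx_0<\min(1,\log a)$. Outside an event whose probability vanishes in the double limit of (A.7), we have $\hat\gamma\le\gamma+1$ and $A_j\le x_0$ for all $J<j\le m$. For large $J$, (A.8) then gives
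$$w_j\{1-F_{j,\hat\gamma}(A_j)\}\ge\tfrac12a^j(e^{-Cx_0j}-e^{-j})>w_1,\qquad J<j\le m .$$
This proves (A.7) for the one-sided test.

Now let $m\Omega_n\to0$. By (A.3) without its $O_{\mathbb P}$ term, (A.9) and (A.10), there is $c>0$ such that $jA_j\ge cZ_j$ for all $J<j\le m$, outside an event of the same kind. By (A.8),
$$w_jF_{j,\hat\gamma}(A_j)\ge c'w_j\min(Z_j,1)$$
for some $c'>0$. The right side tends to infinity a.s. by Borel–Cantelli, which proves (A.7) for the two-sided test. By Theorem 2.2, $m^2Q(n/m)=O(1)$ implies $m\Omega_n\to0$ for every $F\in\mathcal F(\xi,Q)$.

*Step 5: necessity in part 1.* If (2.6) fails, there are $J_r\uparrow\infty$ with $\delta_r=(J_r^{-1}\log w_{J_r})^{1/2}\to0$. Note that $\delta_rJ_r\to\infty$. Choose $n_r\uparrow\infty$ so that $m\ge J_r$ and $\sigma_r=\log(2n_r/J_r)>\sigma_{r-1}+1$. The function
$$g(s)=s+\sum_r\delta_r\mathbb 1\{s>\sigma_r\}$$
satisfies $g(s+y)-g(s)\to y$, so it defines some $F\in\mathcal D_1$.

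The $\log Y_i$ are the order statistics of $n$ standard exponentials. For $n=n_r$, let $j$ be the number of them above $\sigma_r$, which is binomial with mean $J_r/2$. With probability tending to 1, we have $J_r/3\le j\le J_r$, $\hat\gamma=0$ and, by (A.10), $B_j\le1$. Since $V_j\ge j\delta_r$, (A.9) gives $A_j\ge\delta_r/2$. The law $F_{j,0}$ is Beta$(1,j)$, so
$$w_j\pi_{j,0}(A_j)=w_j(1-A_j)^j\le\exp(\delta_r^2J_r-\delta_rJ_r/6)\to0 .$$
Thus $\mathbb P(\hat k_0>0)\to1$ along $n_r$.

*Step 6: necessity in part 2.* Let $m^2Q(n/m)$ be unbounded. For $n=n_r$ put $\sigma_r=\log(2n/m)$, and cut $S_r=[\sigma_r,\sigma_r+1]$ into $h_r=\lceil m^2/r\rceil$ equal cells. Let $\tau_r$ map each cell to its left endpoint. Then $|\tau_r(s)-s|\le r/m^2$, so $n_r$ can be chosen to meet the hypotheses of Lemma A.3. Let $F$ be the resulting distribution.

With probability tending to 1, at most $m$ of the $\log Y_i$ exceed $\sigma_r$, and the number $N'$ of them in $S_r$ is at least $m/4$. Given $N'$, the unordered points in $S_r$ are i.i.d. By Maclaurin's inequality, the probability that they occupy distinct cells is largest for equiprobable cells. It is therefore at most $\exp\{-N'(N'-1)/(2h_r)\}$, which tends to 0.

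So with probability tending to 1 there is a $j\le m$ with $V_j=0$, and its two-sided p-value is 0. Again $\mathbb P(\hat k_0>0)\to1$ along $n_r$.

*Step 7: part 3.* The replacement changes neither $\hat\gamma$ nor any $A_j$ with $j>k_0$. Hence $\hat k_0>k_0$ implies a rejection for the original sample, which proves the first claim. In the second, $A=A_{k_0}$ becomes $L_nA/(L_nA+1-A)\to_{\mathbb P}1$. By Step 1 its p-value tends to 0, so $\mathbb P(\hat k_0\ge k_0)\to1$. ∎

### A.2 Auxiliary lemmas

**Lemma A.1.** *Every $F\in\mathcal D_\xi$ has a smooth version. Under (2.2) it can be chosen so that (2.3) holds and (2.2) remains true with $q(t)=g_0'(\log t)$.*

*Proof.* If only (2.1) is assumed, define $\Phi$ with $\rho=0$. The functions $1,\phi,\Phi$ form a basis of the solution space of $D(D+\gamma)(D+\gamma-\rho)f=0$, where $D=d/dy$. They are linearly independent on $(0,1)$. So there is a signed kernel $K\in C_c^\infty(0,1)$ with $\int Kf=f(0)$ for every $f$ in this space. The space is closed under $D$, and hence $(-1)^r\int K^{(r)}f=f^{(r)}(0)$.

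Put $g_0(s)=\int K(y)g(s+y)\,dy$, so that $g_0^{(r)}(s)=(-1)^r\int K^{(r)}(y)g(s+y)\,dy$. Under (2.2), with the original $q$ and $Q$ evaluated at $e^s$,
$$g(s+y)=g(s)+q\{\phi(y)+Q\Phi(y)+o(Q)\}$$
uniformly in $y\in[0,1]$. At $0$ we have $(\phi,\phi',\phi'')=(0,1,-\gamma)$ and $(\Phi,\Phi',\Phi'')=(0,0,1)$. Therefore
$$g_0-g=o(qQ),\qquad g_0'=q\{1+o(Q)\},\qquad g_0''=q\{-\gamma+Q+o(Q)\}.$$
Since $\varepsilon=\gamma+g_0''/g_0'$, the claims under (2.2) follow. Under (2.1) the same computation applies with $o(1)$ in place of $Q\Phi+o(Q)$. ∎

**Lemma A.2.** *For every stationary $M$ there are deterministic, locally finite, periodic measures $\nu_r$ with $\nu_r(\zeta_r,\zeta_r+Z]\to_dM(0,Z]$. Here $\zeta_r$ is uniform over a period and independent of $Z$. If $M$ has intensity at most 1, each $\nu_r$ can be taken with mean density exactly 1.*

*Proof.* Let $f_1,f_2,\dots$ be a convergence determining sequence of continuous functions bounded by 1. Fix $r\ge2$, and let $M^{(1)},M^{(2)},\dots$ be independent copies of $(1-1/r)M$. Place the restrictions to $(0,r]$ of the first $h$ copies side by side, and repeat with period $hr$. Call the result $\nu$, and let $\zeta$ be uniform over a period.

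The interval $(\zeta,\zeta+Z]$ contains a multiple of $r$ with probability at most $1/r$. So, given the copies, $\mathbb Ef_l(\nu(\zeta,\zeta+Z])$ is within $2/r$ of
$$\frac1h\sum_{i=1}^h\frac1r\int_0^r\int_0^\infty f_l\big(M^{(i)}(x,x+z]\big)e^{-z}\,dz\,dx .$$
By stationarity and the strong law, this average tends a.s. to $\mathbb Ef_l((1-1/r)M(0,Z])$ as $h\to\infty$. Fix a realization and an $h$ for which the error is below $1/r$ for all $l\le r$, and let $\nu_r=\nu$.

If the intensity is at most 1, the strong law also lets us require that the mean density of $\nu$ be below 1. Adding equal atoms at the multiples of $hr$ raises it to 1, and leaves the bound $2/r$ intact. Letting $r\to\infty$ completes the proof. ∎

**Lemma A.3.** *Let $g_0$ be the smooth version given by Lemma A.1 for a member of $\mathcal F(\xi,Q)$. Let $\sigma_{r+1}>\sigma_r+4$, and let $\tau_r$ be nondecreasing on a closed interval $S_r\subset[\sigma_r-1,\sigma_r+1]$, with*
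$$\sup_{s\in S_r}|\tau_r(s)-s|\le\min\{1,|Q(e^{\sigma_r})|/r\}.$$
*Then some $F\in\mathcal F(\xi,Q)$ has smooth version $g_0$ and, for all large $r$, satisfies $\log U(e^s)=g_0(\tau_r(s))$ for all but countably many $s\in S_r$.*

*Proof.* Extend $\tau_r$ by $\min\{s,\tau_r(\min S_r)\}$ to the left of $S_r$, and by $\max\{s,\tau_r(\max S_r)\}$ to the right. The extension is nondecreasing, obeys the same bound, and is the identity outside $[\sigma_r-2,\sigma_r+2]$. The extensions therefore combine into one nondecreasing function $\tau$. By regular variation, $\tau(s)-s=o(|Q(e^s)|)$.

For large $s$, let $\log U(e^s)$ be the left-continuous version of $g_0(\tau(s))$, and extend it as a constant to the left. This defines a tail quantile function. By the mean value theorem, $\log U(t)-g_0(\log t)=o(q(t)|Q(t)|)$. Since $q|Q|$ is regularly varying, (2.1), (2.2) and (2.3) continue to hold with the same $q$ and $Q$.

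It remains to check the index. If $\xi>0$, then $q\to\xi$ and $U(tx)/U(t)\to x^\xi$. If $\xi\le0$, then $q\to0$ and $\{U(tx)/U(t)-1\}/q(t)\to\phi(\log x)$. In both cases $F\in\mathcal D_\xi$. ∎
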